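\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\eps}{\epsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Matrix multiplication algorithms with simplex symmetry:\\ the optimal length over $\C$ for $n \ge 20$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grochow and Moore generalized Strassen's algorithm to a decomposition of $n \times n$ matrix multiplication into $n^3-n+1$ rank-1 terms, invariant under conjugation by the symmetry group $S_{n+1}$ of the regular simplex. For every $n \ge 2$ we give a complex decomposition, invariant under the same action, which consists of four orbits and has at most $n(n+1)(4n+5)/6$ terms. It is shorter than theirs for all $n \ge 6$, asymptotically by one third. We then prove that for $n \ge 20$ this is the exact minimum over all complex decompositions with this symmetry. Our construction uses cube roots of unity, and it gives up the cyclic symmetry between the three matrices. Both features are necessary: for $n \ge 26$, an $S_{n+1}$-invariant decomposition that is real, or cyclically symmetric, has at least $n^3-n$ terms. These results concern invariant decompositions, and do not change the known bounds on unrestricted tensor rank.
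\end{abstract}

\section{Introduction}

Fast algorithms for matrix multiplication, beginning with Strassen's~\cite{strassen}, come from short decompositions of the matrix multiplication tensor $\MM_n$ into rank-1 terms. The exponent of matrix multiplication over $\C$ has recently been shown to be at most $9/4$~\cite{openai}. Nevertheless, the length of the shortest decomposition of $\MM_n$ is unknown for every $n \ge 3$.

Symmetry makes the search for decompositions more manageable. The symmetries of known algorithms were studied in~\cite{burichenko14,CILO,BILR}, and imposing a small group has led to improved algorithms for $n=5$ and $6$~\cite{MP}. In the other direction, certain groups have been ruled out for short decompositions of $\MM_3$~\cite{burichenko22,yang}. For general $n$, Grochow and Moore~\cite{GM16,GM17} found a decomposition with $n^3-n+1$ terms built from the corners of a regular simplex in $n$ dimensions. For $n=2$ it is Strassen's algorithm. Its terms are permuted when all three matrices are conjugated by the standard representation of $S_{n+1}$, and we call any decomposition with this property \emph{$S_{n+1}$-invariant}. As far as we know, no shorter family with this symmetry has been found since.

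Here we find a shorter family, and show that for large $n$ it cannot be improved by even one term. Throughout, $\zeta=e^{2\pi i/3}$ and
\[
L(n) = 4\binom{n+1}{3}+3\binom{n+1}{2} = \frac{n(n+1)(4n+5)}{6} \, .
\]

\begin{theorem}
\label{thm:upper}
For every $n \ge 2$, $\MM_n$ has an explicit $S_{n+1}$-invariant decomposition over $\Q(\zeta)$ with at most $L(n)$ terms.
\end{theorem}

\begin{theorem}
\label{thm:lower}
For $n \ge 20$, every $S_{n+1}$-invariant decomposition of $\MM_n$ over $\C$ has at least $L(n)$ terms.
\end{theorem}

The number of terms saved is $n(n+1)(2n-11)/6+1$, which is positive for $n \ge 6$ and asymptotic to $n^3/3$. The decomposition of Grochow and Moore has two properties that ours lacks: it is real, and it is also invariant under the group $\Z_3$ that rotates the three tensor factors. If we insist on either property, then for large $n$ their length is optimal to within one term.

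\begin{theorem}
\label{thm:real}
For $n \ge 26$, every $S_{n+1}$-invariant decomposition of $\MM_n$ over $\C$ that is real, or that is also $\Z_3$-invariant, has at least $n^3-n$ terms.
\end{theorem}

Both lower bounds hold even if we require invariance only under the alternating group. They make no assumption about the number of orbits or the form of their terms.

We emphasize that Theorem~\ref{thm:upper} is not a new bound on tensor rank, since shorter decompositions are known without this symmetry. The construction starts from the linear forms of~\cite{GM16}, and uses two ideas from Pan's trilinear aggregation~\cite{pan78,pan82}: adding entries around a triangle of indices, and using vanishing row and column sums to cancel unwanted products. The first step of the lower bounds, which attaches a small set of indices to each term, is a standard tool in the study of symmetric circuits (see, e.g., \cite{DW}). It reduces the problem to small systems of equations on a triangle and an edge of the simplex, which we solve by hand.

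\section{Background}
\label{sec:background}

Put $N=n+1$. The standard representation of $S_N$ is the space $V \subset \C^N$ of vectors whose coordinates sum to zero. We identify the operators on $V$ with the algebra $\cM$ of $N \times N$ matrices \emph{all of whose rows and columns sum to zero}. This identification preserves products and traces, and $S_N$ acts on $\cM$ by permuting rows and columns simultaneously. The indices $1,\ldots,N$ label the corners of the simplex.

We regard $\MM_n$ as the trilinear form $\tr ABC$ on $\cM$. A \emph{decomposition} is an identity
\[
\tr ABC = \sum_t \alpha_t(A) \,\beta_t(B) \,\gamma_t(C) \, ,
\]
where $\alpha_t,\beta_t,\gamma_t$ are nonzero linear forms on $\cM$, the \emph{factors} of the term $\alpha_t \otimes \beta_t \otimes \gamma_t$. It is \emph{real} if all its factors can be taken to be real, and it is \emph{invariant} under a group if that group permutes its terms. By adding together repeated terms as often as necessary, we may assume that the terms are distinct.

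In these coordinates, the decomposition of Grochow and Moore is
\begin{equation}
\label{eq:GM}
\tr ABC = \tr A \,\tr B \,\tr C + \sum_{i,j,k \text{ distinct}} (A_{ij}-A_{ii})(B_{jk}-B_{jj})(C_{ki}-C_{kk}) \, .
\end{equation}
Apart from its first term, it spends six terms on each triangle of the simplex. We will spend four on each triangle and three on each edge. The totals compare as follows.
\begin{center}
\begin{tabular}{r|r|r|r|r|r|r}
$n$ & 5 & 6 & 7 & 10 & 20 & 32 \\ \hline
$n^3-n+1$ & 121 & 211 & 337 & 991 & 7981 & 32737 \\
$L(n)$ & 125 & 203 & 308 & 825 & 5950 & 23408
\end{tabular}
\end{center}
Without $S_{n+1}$-invariance, $153$ terms suffice for $n=6$~\cite{MP}. Trilinear aggregation gives $n^3/3+O(n^2)$ terms~\cite{pan82,SZ}, and its refinement LITA gives $14197$ for $n=32$, as reported in~\cite{SB}.

\section{Using Fourier analysis to shorten the simplex algorithm}
\label{sec:construction}

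The saving comes from a fact about circulant matrices. For an array $y=(y_{ij})$ and a cube root of unity $\chi$, write
\[
y^\chi_{ijk} = y_{ij}+\chi y_{jk}+\chi^2 y_{ki}
\]
for its Fourier coefficient around the oriented triangle $(ijk)$. Rotating $i,j,k$ to $j,k,i$ multiplies this by $\bar\chi$. For any two arrays $b$ and $c$, orthogonality of characters gives
\begin{equation}
\label{eq:circulant}
b_{ij}(c_{jk}-\zeta c_{ij}) + b_{jk}(c_{ki}-\zeta c_{jk}) + b_{ki}(c_{ij}-\zeta c_{ki})
= \frac13 \sum_{\chi^3=1} (\chi-\zeta) \,b^\chi_{ijk} \,c^{\bar\chi}_{ijk} \, .
\end{equation}
The summand with $\chi=\zeta$ vanishes, so three products become two, each fixed by the rotation. To use this, we need an algorithm in which the three products on the left are multiplied by the same linear form in $A$.

Let $\eps$ be a constant, to be chosen later. For $A,B,C \in \cM$ and arbitrary indices $i,j,k$, define
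\begin{gather*}
a_{ij}=A_{ij}-A_{ii} \, , \qquad b_{ij}=B_{ij}-B_{ii} \, , \qquad c_{ij}=C_{ij}-\zeta^2 C_{ii} \, , \\
x_{ijk}=a_{ij}+a_{jk}+a_{ki}+\eps \tr A \, , \qquad x_{ij}=a_{ij}+a_{ji}+\eps \tr A \, .
\end{gather*}
Since $a_{ii}=0$, we have $x_{iji}=x_{ijj}=x_{ij}=x_{ji}$. For $i \ne j$ we also define
\[
p_{ij} = -x_{ij} + \zeta \sum_{k \ne i,j} x_{ijk}
\quad \text{and} \quad
q_{ij} = c_{ij}+\zeta C_{jj} \, .
\]
The constants are chosen so that, using $1+\zeta+\zeta^2=0$,
\[
c_{jk}-\zeta c_{ij} = C_{jk}-\zeta q_{ij}
\quad \text{and} \quad
c_{ij}+c_{ji} = C_{ji}+C_{jj}+q_{ij} \, .
\]
Thus for $i \ne j$ the multiples of $q_{ij}$ in the following sum cancel, leaving
\begin{equation}
\label{eq:entry}
\sum_{k \ne i,j} x_{ijk}(c_{jk}-\zeta c_{ij}) + x_{ij}(c_{ij}+c_{ji}) + p_{ij}q_{ij}
= \sum_{k} x_{ijk} C_{jk}
= (CA)_{ji}+\phi_j \, ,
\end{equation}
where $\phi_j = \sum_k C_{jk}(A_{jk}-A_{kk})$. The last equality holds because $\sum_k C_{jk}=0$, so the parts of $x_{ijk}$ that do not depend on $k$ contribute nothing. Note that $\sum_j \phi_j = \tr A^\top C$.

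We claim that for suitable constants $\eps,\lambda_1,\lambda_2,\lambda_3$,
\begin{align}
\tr ABC
&= \frac{1-\zeta}{3} \sum_{(ijk)} x_{ijk} \,\big( b^1_{ijk}+\lambda_1 \tr B \big) \,c^1_{ijk}
\;+\; \frac{\zeta^2-\zeta}{3} \sum_{(ijk)} x_{ijk} \,b^{\zeta^2}_{ijk} \,c^{\zeta}_{ijk} \nonumber \\
&\quad + \sum_{i<j} x_{ij} \,\big( b_{ij}+b_{ji}+\lambda_2 \tr B \big) \,(c_{ij}+c_{ji})
\;+\; \sum_{i \ne j} p_{ij} \,\big( b_{ij}+\lambda_3 \tr B \big) \,q_{ij} \, .
\label{eq:main}
\end{align}
Here $(ijk)$ ranges over the $2\binom N3$ oriented triangles, that is, triples of distinct indices up to rotation. Each of the four sums is an orbit of $S_N$, and together they have $4\binom N3+3\binom N2=L(n)$ summands.

To prove the claim, multiply~\eqref{eq:entry} by $b_{ij}$ and sum over $i \ne j$. Since $x_{ijk}$ is fixed by rotation, \eqref{eq:circulant} turns the left side into the right side of~\eqref{eq:main} with $\lambda_1=\lambda_2=\lambda_3=0$. Since $b_{ii}=0$, the other side is
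\[
\sum_{i,j} (B_{ij}-B_{ii}) \big( (CA)_{ji}+\phi_j \big) = \tr ABC - \tr B \,\tr A^\top C \, .
\]
So the algorithm is already correct when $B$ is traceless. It remains to arrange that
\begin{equation}
\label{eq:goal}
\tr A^\top C = \frac{1-\zeta}{3} \lambda_1 T + \lambda_2 F + \lambda_3 P \, ,
\end{equation}
where
\[
T = \sum_{(ijk)} x_{ijk} \,c^1_{ijk} \, , \qquad
F = \sum_{i<j} x_{ij}(c_{ij}+c_{ji}) \, , \qquad
P = \sum_{i \ne j} p_{ij}q_{ij} \, .
\]

Summing~\eqref{eq:entry} over $i \ne j$ gives one relation,
\begin{equation}
\label{eq:rel1}
(1-\zeta)T+2F+P = n \tr A^\top C - \tr AC \, .
\end{equation}
To get two more, write $F=\sum_{i \ne j} c_{ij}x_{ij}$ and $T+2F=\sum_{i \ne j} c_{ij} \sum_k x_{ijk}$. Put $h=1+n\zeta^2$, and note that
\[
\sum_k x_{ijk} = N(A_{ij}-A_{ii}-A_{jj}) + (N\eps-1)\tr A
\quad \text{and} \quad
\sum_{i \ne j} c_{ij} = -h \tr C \, .
\]
Abbreviate $\tau=\tr A \,\tr C$ and $E=\tau+N\sum_i A_{ii}C_{ii}$. Summing over all $i,j$ and subtracting the terms with $i=j$, we obtain
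\begin{align*}
F &= \tr A^\top C + \tr AC + \zeta^2 E - \eps h \tau \, , \\
T+2F &= N \tr A^\top C + hE + N(\zeta^2-\eps h)\tau \, .
\end{align*}
Eliminating $E$ and using $h-N\zeta^2=1-\zeta^2$ yields
\[
hF-\zeta^2(T+2F) = h \tr AC + (1-\zeta^2) \tr A^\top C - \big( \eps h(1-\zeta^2)+N\zeta \big) \tau \, .
\]
We choose $\eps$ so that the coefficient of $\tau$ vanishes, and add $h$ times~\eqref{eq:rel1} to cancel $\tr AC$. This leaves
\[
\big( h(1-\zeta)-\zeta^2 \big) T + (3h-2\zeta^2)F + hP = d \,\tr A^\top C
\quad \text{where} \quad
d = N \big( 1+(n-1)\zeta^2 \big) \, .
\]
Neither $h$ nor $d$ is zero, since $\zeta$ is not real. Therefore~\eqref{eq:goal}, and with it~\eqref{eq:main}, holds for
\[
\eps = \frac{N}{h(\zeta-\zeta^2)} \, , \qquad
\lambda_1 = \frac{3}{d} \left( h-\frac{\zeta^2}{1-\zeta} \right) , \qquad
\lambda_2 = \frac{3h-2\zeta^2}{d} \, , \qquad
\lambda_3 = \frac hd \, .
\]
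This proves Theorem~\ref{thm:upper}.

\section{Lower bounds for larger $n$}
\label{sec:lower}

Each term of~\eqref{eq:GM} or~\eqref{eq:main} involves only the traces and the entries indexed by at most three corners of the simplex. We first show that every short invariant decomposition has this property. We then count the terms needed on a triangle and on an edge.

Throughout this section we assume that $N \ge 21$, and we fix a decomposition over $\C$ that is invariant under the alternating group $\Alt_N$ and has fewer than $\binom N4$ terms. Any counterexample to Theorem~\ref{thm:lower} or~\ref{thm:real} would be of this kind, since
\[
L(n) \le \binom N4 \;\text{ for } N \ge 21
\qquad \text{and} \qquad
n^3-n = 6\binom N3 \le \binom N4 \;\text{ for } N \ge 27 \, .
\]

\subsection{Short orbits: the support of a term}

We use the following special case of~\cite[Theorem~5.2A]{DM}. \emph{If $N \ge 21$ and $G \le \Alt_N$ has index less than $\binom N4$, then there is a set $\Delta$ of at most three indices such that $G$ preserves $\Delta$ and contains every even permutation that fixes $\Delta$ pointwise.} (The exceptions in that theorem have $N \le 9$ or index $\frac12\binom{N}{N/2}$, so they do not arise here.)

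This applies to the stabilizer $G$ of any term. The set $\Delta$ is the complement of the largest orbit of $G$ on the indices, so it is determined by the term, and we call it the \emph{support}.

\begin{lemma}
\label{lem:support}
Each factor of a term with support $\Delta$, as a function of $X \in \cM$, is a linear combination of $\tr X$ and the entries $X_{ij}$ with $i,j \in \Delta$.
\end{lemma}

\begin{proof}
Let $H$ be the alternating group on the complement of $\Delta$. It fixes the term, so it multiplies each factor by a character, which is trivial because $H$ is perfect. Extend the factor to all $N \times N$ matrices and average over $H$. Since $H$ is 2-transitive outside $\Delta$, the result is a combination of the $X_{ij}$ with $i,j \in \Delta$ and of the sums
\[
\sum_{j \notin \Delta} X_{ij} \, , \quad \sum_{j \notin \Delta} X_{ji} \quad (i \in \Delta) \, , \qquad
\sum_{j \notin \Delta} X_{jj} \, , \qquad \sum_{j,k \notin \Delta} X_{jk} \, .
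\]
On $\cM$, each of these sums has the stated form.
\end{proof}

In particular, each term is fixed by the transpositions outside its support, so the decomposition is invariant under all of $S_N$. Let $m_3$ and $m_2$ be the numbers of terms with support $\{1,2,3\}$ and $\{1,2\}$ respectively. Then the number of terms is at least
\begin{equation}
\label{eq:count}
m_3 \binom N3 + m_2 \binom N2 \, .
\end{equation}

To isolate the terms with a given support, we use test matrices. Give each of $A$, $B$, and $C$ its own three auxiliary indices $u,v,w$ outside $\{1,2,3\}$, nine in all. For $i,j \in \{1,2,3\}$, let
\[
Z^{ij} = (e_i-e_u)(e_j-e_v)^\top - \delta_{ij}(e_w-e_u)(e_w-e_v)^\top \, ,
\]
where the $e_i$ are the standard basis vectors. This is a traceless element of $\cM$. Outside its auxiliary rows and columns, its only nonzero entry is a $1$ in position $(i,j)$. These matrices show that the coefficients in Lemma~\ref{lem:support} are unique. We write $\alpha_{ij}$, $\beta_{ij}$, and $\gamma_{ij}$ for the coefficients of $X_{ij}$ in the three factors of a term.

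\subsection{Triangles: real and cyclic decompositions}

Suppose that $\{i,i'\}$, $\{j,j'\}$, and $\{k,k'\}$ are the three different edges of the triangle $\{1,2,3\}$. Evaluate the decomposition at $A=Z^{ii'}$, $B=Z^{jj'}$, and $C=Z^{kk'}$. Each corner of the triangle occurs in two of these matrices, paired with two different auxiliary indices. The support of a term that contributes must contain either that corner or both of those auxiliary indices. Since it has at most three elements, it equals $\{1,2,3\}$. Hence
\begin{equation}
\label{eq:triangle}
\sum \alpha_{ii'} \,\beta_{jj'} \,\gamma_{kk'} = \delta_{i'j} \,\delta_{j'k} \,\delta_{k'i} \, ,
\end{equation}
where the sum is over the $m_3$ terms with support $\{1,2,3\}$. We call these the \emph{triangle terms}. They are permuted by $S_3$.

For a sign $s=\pm 1$ and a factor $\alpha$, define the vector
\[
\alpha^s = (\alpha_{23}+s\alpha_{32}, \;\alpha_{31}+s\alpha_{13}, \;\alpha_{12}+s\alpha_{21}) \, .
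\]
Choose signs with $s_As_Bs_C=-1$. Expanding a determinant and applying~\eqref{eq:triangle}, each even permutation contributes $1$ and each odd permutation contributes $-s_As_Bs_C$. Thus, summing over the triangle terms,
\begin{equation}
\label{eq:det}
\sum \det \big( \alpha^{s_A}, \beta^{s_B}, \gamma^{s_C} \big) = 6 \, .
\end{equation}

Call a triangle term \emph{flat} if each of its factors is fixed by the 3-cycle $(123)$. A flat term contributes nothing to~\eqref{eq:det}, since its three vectors are multiples of $(1,1,1)$. A term fixed by all of $S_3$ is flat, because both one-dimensional characters of $S_3$ are trivial on $(123)$.

\begin{lemma}
\label{lem:flat}
The triangle terms cannot consist of flat terms together with at most one $S_3$-orbit of size~$3$.
\end{lemma}

\begin{proof}
By~\eqref{eq:det} they are not all flat, so suppose there is an orbit of size $3$. One of its terms is fixed by $(12)$, which multiplies its factors by signs $\sigma_A,\sigma_B,\sigma_C$ with product $1$. Take $(s_A,s_B,s_C)=(-\sigma_A,-\sigma_B,-\sigma_C)$. The relations $\alpha_{21}=\sigma_A\alpha_{12}$, $\alpha_{13}=\sigma_A\alpha_{23}$, and $\alpha_{31}=\sigma_A\alpha_{32}$ show that $\alpha^{s_A}$ is a multiple of $(1,-1,0)$. The same holds for the other two factors, so the determinant is zero. The rest of the orbit is obtained by rotating the three coordinates, so those determinants are zero too. This contradicts~\eqref{eq:det}.
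\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By~\eqref{eq:count}, it suffices to rule out $m_3 \le 5$.

Suppose the decomposition is real. At most one $S_3$-orbit of triangle terms has size $3$, and the others have size $1$ or $2$. A term in one of these smaller orbits is fixed by $(123)$, which multiplies each of its factors by a real cube root of unity. So it is flat, contradicting Lemma~\ref{lem:flat}.

Suppose instead that the decomposition is $\Z_3$-invariant. Rotating the tensor factors commutes with $S_N$, so it permutes the triangle terms. Take all three signs in~\eqref{eq:det} to be $-1$. A term fixed by $\Z_3$ has proportional factors and contributes nothing. The remaining terms, if there are any, form one $\Z_3$-orbit of size $3$. The action of $S_3$ on this orbit commutes with $\Z_3$, so it is given by a homomorphism $S_3 \to \Z_3$, which must be trivial. These terms are therefore flat, and again we contradict~\eqref{eq:det}.
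\end{proof}

\subsection{Triangles: the solutions with four terms}

Over $\C$, a term can be fixed by $(123)$ without being flat, as in the second sum of~\eqref{eq:main}. We now determine all the ways to use at most four terms on a triangle.

\begin{lemma}
\label{lem:four}
We have $m_3 \ge 4$. If $m_3=4$, the triangle terms are two terms fixed by $(123)$ and their images under a transposition. On traceless matrices these two terms, indexed by $r=1,2$, have the form
\begin{equation}
\label{eq:forward}
w_r \prod_{X \in \{A,B,C\}} \Big( X_{12}+\chi_{X,r} X_{23}+\chi_{X,r}^2 X_{31} + \kappa_{X,r} \big( X_{11}+\chi_{X,r} X_{22}+\chi_{X,r}^2 X_{33} \big) \Big) \, .
\end{equation}
Here $\chi_{A,r},\chi_{B,r},\chi_{C,r}$ are cube roots of unity with product $1$, and $\nu_r=\chi_{B,r} \,\chi_{C,r}^2$ satisfies
\begin{equation}
\label{eq:weights}
w_1\nu_1+w_2\nu_2=1 \quad \text{and} \quad w_1\nu_1^2+w_2\nu_2^2=0 \, .
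\end{equation}
\end{lemma}

\begin{proof}
Suppose $m_3 \le 4$. If there were an orbit of size $3$, any remaining term would be fixed by $S_3$, contradicting Lemma~\ref{lem:flat}. So $(123)$ fixes every triangle term, and each factor is an eigenvector. On traceless matrices such a factor has the form
\[
y_1 (X_{12}+\chi X_{23}+\chi^2 X_{31}) + y_2 (X_{21}+\chi X_{32}+\chi^2 X_{13}) + y_3 (X_{11}+\chi X_{22}+\chi^2 X_{33}) \, ,
\]
and the three cube roots of unity $\chi_A,\chi_B,\chi_C$ of a term have product $1$. Define the \emph{profile} of a term to be the tensor product of the vectors $(y_1,y_2) \in \C^2$ of its three factors, and define its \emph{twist} to be $\nu=\chi_B\chi_C^2$. Let $\Pi_\nu$ be the sum of the profiles of the terms with twist $\nu$. Put $U=(1,0)^{\otimes 3}$ and $U'=(0,1)^{\otimes 3}$.

Apply~\eqref{eq:triangle} with $A$ on the edge $\{1,2\}$, and with $B$ and $C$ on the other two edges in either order. Since $\chi_B^2\chi_C=\nu^2$, this gives
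\begin{equation}
\label{eq:profiles}
\Pi_1+\zeta \Pi_\zeta+\zeta^2 \Pi_{\zeta^2} = U
\quad \text{and} \quad
\Pi_1+\zeta^2 \Pi_\zeta+\zeta \Pi_{\zeta^2} = U' \, .
\end{equation}
Call a combination of $U$ and $U'$ \emph{proper} if both coefficients are nonzero. Its slices span the diagonal $2 \times 2$ matrices, and the only such matrices of rank $1$ are multiples of the two matrix units. Hence a proper combination has rank $2$, and its only decomposition into two rank-1 tensors consists of a multiple of $U$ and a multiple of $U'$.

A transposition inverts each $\chi$, so the twists $\zeta$ and $\zeta^2$ occur equally often. Subtracting the equations~\eqref{eq:profiles} shows that $\Pi_\zeta-\Pi_{\zeta^2}$ is proper, so each occurs once or twice. If each occurs once, then $\Pi_\zeta$ and $\Pi_{\zeta^2}$ are nonzero multiples of $U$ and $U'$ in some order. The coefficient of $U'$ in the first equation and that of $U$ in the second then show that $\Pi_1$ is proper, so two terms have twist $1$. If each occurs twice, then $\Pi_1=0$, and solving~\eqref{eq:profiles} shows that $\Pi_\zeta$ and $\Pi_{\zeta^2}$ are both proper.

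In both cases $m_3=4$, two of the profiles are nonzero multiples $w_1U$ and $w_2U$, and the other two are nonzero multiples of $U'$. A transposition exchanges these two pairs. The first pair has the form~\eqref{eq:forward}, and the coefficients of $U$ in~\eqref{eq:profiles} give~\eqref{eq:weights}.
\end{proof}

\subsection{Edges: three more terms}

The terms of Lemma~\ref{lem:four} leave an error on each edge. No choice of the six parameters $\kappa_{X,r}$ allows two terms to correct it.

\begin{lemma}
\label{lem:edge}
If $m_3=4$, then $m_2 \ge 3$.
\end{lemma}

\begin{proof}
We first normalize the triangle terms. By~\eqref{eq:weights} we have $\nu_1 \ne \nu_2$, and
\[
W = w_1+w_2 = -\nu_1\nu_2 \ne 0 \, .
\]
The three ratios $\chi_{X,2}/\chi_{X,1}$ are cube roots of unity with product $1$. They are not all equal, since $\nu_1 \ne \nu_2$, so they are all different. Rotating the roles of $A$, $B$, and $C$ if necessary, we may assume that
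\[
\chi_{A,1}=\chi_{A,2}=\theta \, , \qquad \chi_{B,1} \ne \chi_{B,2} \, , \qquad \chi_{C,1} \ne \chi_{C,2} \, .
\]
We can then find constants $f,f',g,g'$ with $\kappa_{B,r}=f+f'\chi_{B,r}^2$ and $\kappa_{C,r}=g+g'\chi_{C,r}^2$ for both values of $r$. In this proof, let
\[
b_{ij}=B_{ij}+fB_{ii}+f'B_{jj} \quad \text{and} \quad c_{ij}=C_{ij}+gC_{ii}+g'C_{jj} \, .
\]
The factors for $B$ and $C$ in~\eqref{eq:forward} are now the Fourier coefficients $b_{123}^{\chi_{B,r}}$ and $c_{123}^{\chi_{C,r}}$.

Next we compute the error. Assume that $A$ has zero diagonal and that $B$ and $C$ are traceless. By Lemma~\ref{lem:support}, the terms whose support has at most one element vanish. Using~\eqref{eq:weights} and $\chi_{B,r} \,\chi_{C,r}=\theta^2$, the terms whose support has three elements add up to
\[
\sum_{i \ne j} A_{ij} \sum_{k \ne i,j} \Big( W \big( b_{ij}c_{ij}+\theta^2 b_{jk}c_{jk}+\theta b_{ki}c_{ki} \big) + b_{jk}c_{ki}+\theta^2 b_{ki}c_{ij}+\theta b_{ij}c_{jk} \Big) \, .
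\]
In the inner sum we may discard any quantity that is independent of $i$ or independent of $j$, since the off-diagonal entries in each row and column of $A$ sum to zero. We have $\sum_k b_{ki}=Nf'B_{ii}$ and $\sum_k c_{jk}=NgC_{jj}$, and up to quantities that we may discard,
\[
\sum_k b_{jk}c_{ki} = (BC)_{ji}+Nfg'B_{jj}C_{ii} \, .
\]
Subtracting the summands with $k=i$ and $k=j$, we find that the total is $\tr ABC+\sum_{i \ne j} A_{ij}Q_{ij}(B,C)$, where $Q_{ij}$ is the bilinear form with matrix
\begin{equation}
\label{eq:Q}
\begin{array}{c|cccc}
 & c_{ij} & c_{ji} & C_{ii} & C_{jj} \\ \hline
b_{ij} & (N-2)W & -\theta & 0 & \theta(Ng-d_C) \\
b_{ji} & -\theta^2 & -(\theta+\theta^2)W & -d_C & 0 \\
B_{ii} & \theta^2(Nf'-d_B) & 0 & 0 & 0 \\
B_{jj} & 0 & -d_B & Nfg' & 0
\end{array}
\end{equation}
and $d_B=1+f+f'$, $d_C=1+g+g'$.

The terms whose support has two elements add up to $-\sum_{i \ne j} A_{ij}R_{ij}(B,C)$, where $R_{ij}$ and $R_{ji}$ are linear combinations of the forms $\beta \otimes \gamma$ of the $m_2$ terms with support $\{i,j\}$. Thus
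\[
\sum_{i \ne j} A_{ij}(Q_{ij}-R_{ij})(B,C)=0 \, .
\]
Evaluate this at $A=Z^{12}$, $B=Z^{jj'}$, and $C=Z^{kk'}$, where $j,j',k,k' \in \{1,2\}$ are not all equal. The nonzero entries of $A$ lie on the pairs $\{1,2\}$, $\{1,v\}$, $\{u,2\}$, and $\{u,v\}$, where $u,v$ are auxiliary to $A$. On each of the last three pairs, the $2 \times 2$ submatrix of $B$ or of $C$ is zero, so only $\{1,2\}$ contributes. It follows that $R_{12}$ agrees with $Q_{12}$, except possibly in the coefficients of $B_{11}C_{11}$ and $B_{22}C_{22}$. The same holds for $R_{21}$ and $Q_{21}$.

Now suppose that $m_2 \le 2$. Write both $R_{12}$ and $R_{21}$ with rows $b_{12},b_{21},B_{11},B_{22}$ and columns $c_{12},c_{21},C_{11},C_{22}$. Placed side by side, they form a $4 \times 8$ matrix of rank at most $2$. By~\eqref{eq:Q}, its rows $b_{12},b_{21}$ and its two columns labeled $c_{21}$ give the minor
\[
\det \begin{pmatrix} -\theta & -\theta^2 \\ -(\theta+\theta^2)W & (N-2)W \end{pmatrix} = -\theta W(N-1+\theta^2) \ne 0 \, .
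\]
So these two columns span the column space. Both vanish in the row $B_{11}$, so that entire row is zero. In particular, its entries in the columns $c_{12}$ and $C_{22}$ give
\[
Nf'-d_B = d_B = Nfg' = 0 \, .
\]
Hence $f'=0$, $f=-1$, and $g'=0$.

Placed one above the other, $R_{12}$ and $R_{21}$ form an $8 \times 4$ matrix, also of rank at most $2$. Its two rows labeled $b_{21}$ and its columns $c_{12},c_{21}$ give the minor
\[
\det \begin{pmatrix} -\theta^2 & -(\theta+\theta^2)W \\ -\theta & (N-2)W \end{pmatrix} = -\theta^2 W(N-1+\theta) \ne 0 \, .
\]
Both of these rows vanish in the column $C_{22}$, so that entire column is zero. Its entries in the rows labeled $b_{12}$ give $Ng-d_C=d_C=0$. Hence $g=0$ and $g'=-1$, contradicting $g'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:four}, $m_3 \ge 4$. If $m_3=4$, then Lemma~\ref{lem:edge} and~\eqref{eq:count} give at least $L(n)$ terms. If $m_3 \ge 5$, the same bound holds because $\binom N3 \ge 3\binom N2$ for $N \ge 11$.
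\end{proof}

Some restriction on $n$ is necessary in Theorem~\ref{thm:lower}, since~\eqref{eq:GM} has fewer than $L(n)$ terms for $n \le 5$. We leave open whether~\eqref{eq:main} is optimal for $6 \le n \le 19$, and whether the bound in Theorem~\ref{thm:real} can be raised by one to match~\eqref{eq:GM}.

\end{document}
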